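# Sharp Minimax Kernel Density Estimates from Data Missing at Random

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density $f$ on $\mathbb R^k$ is to be estimated from $n$ observations whose components are missing at random in arbitrary patterns. The missingness mechanism is unknown and need only be measurable, with the probability $\theta_0(x)$ of a complete observation bounded away from zero. The density is assumed bounded and light-tailed, with a square root of any positive smoothness and with bounded local ratios outside a set of small probability. A kernel method is constructed whose mean integrated squared error is no greater than that obtained by weighting with the true $1/\theta_0$, apart from a factor $1+o(1)$ and a remainder of smaller order than the minimax rate. With a kernel chosen from the data it attains Pinsker's bound under a Sobolev constraint, with $n$ replaced by $n/\int(f/\theta_0)$, and without knowledge of the smoothness. A local lower bound around smooth positive densities shows that this constant cannot be reduced, even if the mechanism is known.

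*Keywords*: DENSITY ESTIMATION; MISSING AT RANDOM; NON-MONOTONE PATTERNS; KERNEL; INVERSE PROBABILITY WEIGHTING; PINSKER CONSTANT

## 1. INTRODUCTION

Titterington and Mill (1983) extended the kernel method to incomplete continuous data by averaging the kernel over the missing components, or by simulating them. For twice differentiable densities, and pattern probabilities that do not depend on the data, they obtained the leading terms of the mean integrated squared error (MISE). In their Normal example both methods did slightly worse than discarding the incomplete observations, and they suggested that the complete observations decide what accuracy is possible.

If the data are missing at random in the general sense of Rubin (1976), the incomplete observations can no longer be discarded. When missingness is governed by variables that are always observed, inverse probability weighting is available; see Dubnicka (2009) and Baraket *et al.* (2026). For arbitrary patterns, Sun and Tchetgen Tchetgen (2018) obtain weights from a parametric model of the mechanism. The closest non-parametric results are those of Chérief-Abdellatif and Näf (2026), for a Bayesian method, and Zou *et al.* (2026), for sieve maximum likelihood. Without modelling the mechanism, they reach the complete-data rate in Hellinger distance up to logarithmic factors. Exact constants, following Pinsker (1980), are known for complete data (Efromovich, 2008) and for univariate biased sampling (Efromovich, 2004).

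Here we find the exact constant for the MISE under arbitrary patterns and an unknown mechanism. The probability of a complete observation must be bounded away from zero and the density must satisfy conditions (C1)–(C3) of Section 4, but the mechanism needs no smoothness. Theorem 1 replaces the expansion of Titterington and Mill by a bound that has the complete-data bias and holds for kernels of any order. Theorem 2 shows that one estimate attains the local minimax constant at every degree of smoothness. This constant involves the mechanism only through the probability of a complete observation, which confirms their suggestion in a minimax sense.

## 2. GENERAL APPROACH

Let $X$ have density $f$ on $\mathbb R^k$, $k\ge2$. We observe $n$ independent copies of $(S,X_S)$, where $S\subseteq\{1,\dots,k\}$ lists the recorded components. Given $X=x$, pattern $S$ has probability $\theta_S(x_S)$. The suffix 0 denotes the complete pattern. We assume only that the $\theta_S$ are measurable and that, for all $x$,

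$$\sum_S\theta_S(x_S)=1,\qquad \theta_0(x)\ge c>0.\tag{1}$$

For an integrable function $g$ on $\mathbb R^k$, $g_S$ denotes its marginal, with $g_\emptyset=\int g$. The $L_2$ norm is written $\|\cdot\|$.

Put

$$r=\lceil\log n\rceil,\quad R=\lceil\exp\sqrt{\log n}\,\rceil,\quad \Lambda=\exp\{(\log n)^{2/3}\},\quad m=\lfloor n/r^2\rfloor .$$

Set aside $4r+5$ subsamples of size $m$, leaving a main sample of size $N=n\{1-o(1)\}$. Let $\Omega=[-R,R)^k$, with projections $\Omega_S$. An observation with $X_S\notin\Omega_S$ contributes zero to all sums below.

Let $\mathcal J$ be the set of integers $j$ with $2^j\ge\Lambda$ and $2^{k(k-1)j}\le n$. For $j\in\mathcal J$ we use two dyadic grids, one of *cubes* of side $h$ and one of smaller *cells* of side $b$, where

$$h=h_j=2^{-(k-1)j},\qquad b=b_j=2^{-kj},\qquad\text{so that}\quad b^{k-1}=h^k.\tag{2}$$

The same grids are used in each $\Omega_S$. A bar over a function denotes its Lebesgue average over each cell. For each $j$ there are three steps, in which any measurable choice of maximizer will do.

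(P) *Pilot.* Let $\mathcal S$ consist of the functions $s$, zero outside $\Omega$, which on each cube $B\subset\Omega$ are polynomials of degree at most $r$ in each variable and satisfy $n^{-3}\le s\le n$ and $\sup_Bs\le r\inf_Bs$. From the first subsample choose $\hat s\in\mathcal S$ to maximize

$$m^{-1}\sum\log s_S(X_S)-\int s.\tag{3}$$

Define $w_S=\overline{\hat s_S}/\hat s_S$ on $\Omega_S$, and $w_S=0$ elsewhere. Write $w$ for the weight of the complete pattern.

(M) *Mechanism.* Let $\mathcal P$ consist of the families $p=(p_S)$ in which $p_S(x_S)\ge n^{-3}$ is constant on cells and $\sum_Sp_S(x_S)=1$ on $\Omega$. From the second subsample choose $\hat p\in\mathcal P$ to maximize

$$\sum w_S(X_S)\log p_S(X_S),\tag{4}$$

and put $\hat\theta=\max(\hat p_0,1/r)$.

(A) *Averaging.* To a complete observation $X$ lying in a cell $\Delta\subset\Omega$, attach the function

$$U_j(x)=\frac{w(X)}{\hat\theta(X)}\cdot\frac{\hat s(x)1_\Delta(x)}{\int_\Delta\hat s}.\tag{5}$$

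For any other observation put $U_j=0$.

Steps (P) and (M) both maximize a concave function over a finite-dimensional convex set. Criterion (4) is a weighted version of the likelihood used by Sun and Tchetgen Tchetgen (2018). Dividing by a pilot and then multiplying it back is a bias-reduction device from complete-data estimation (Hjort and Glad, 1995; Jones *et al.*, 1995).

We choose $j$ by a rule of the type due to Lepskii (1991). Arrange $4r+2$ further subsamples in pairs. For $j<i$ in $\mathcal J$, compute for each pair the inner product of its two sample means of $U_j-U_i$. Let $T_{ji}$ be the median of these $2r+1$ numbers, and put

$$\hat\jmath=\min\{j\in\mathcal J:\ T_{ji}\le\Lambda/(nh_i^k)\ \text{for all } i>j \text{ in }\mathcal J\}.\tag{6}$$

Let $\hat\mu$ be the mean of $U_{\hat\jmath}$ over the main sample. The density estimate based on a kernel $K$ is $K*\hat\mu$. Thus each complete observation carries a weight, and its kernel is averaged over the pilot density within its cell.

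The kernel may also be chosen from the data. Let $\mathcal K$ consist of the kernels with Fourier transforms

$$K^{\rm ft}(\omega)=\begin{cases}1,&|a\omega|\le1/r,\\ (1-|a\omega|^\alpha)_+,&|a\omega|>1/r,\end{cases}\tag{7}$$

where $\alpha$ and $-\log a$ range over $\{1/r,2/r,\dots,r\}$. Let $\hat\mu'$ be the mean of $U_{\hat\jmath}$ over the last subsample. Then $\hat f$ denotes the estimate $K*\hat\mu$, $K\in\mathcal K$, that is nearest to $\hat\mu'$ in $L_2$. The construction requires no knowledge of $c$, of the mechanism or of the smoothness of $f$.

## 3. BIVARIATE CASE

This case shows why a new construction is needed. Suppose that $x_1$ alone is recorded with probability $\theta_1(x_1)$, that $x_2$ alone is recorded with probability $\theta_2(x_2)$, and that otherwise both are recorded. Titterington and Mill complete the data from the conditional distributions of the complete observations. At the population level this produces the density

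$$f\theta_0\left\{1+\frac{\theta_1}{\mathbb E(\theta_0\mid x_1)}+\frac{\theta_2}{\mathbb E(\theta_0\mid x_2)}\right\},$$

which equals $f$ in their setting of constant probabilities. If instead $f$ is circular Normal and $\theta_i=\frac14 1(x_i>0)$, it equals $21f/20$ on the quadrant $x_1>0>x_2$.

In our method the unknown functions $p_1$ and $p_2$ are univariate. They can therefore be fitted on cells of side $b=h^2$ with about as many parameters as the bivariate pilot has on squares of side $h$. We do not try to recover the behaviour of the mechanism inside a cell. The weights in (4) remove the variation of the density there, so that $\hat p_S$ estimates the unweighted average $\bar\theta_S$, and these averages satisfy (1) exactly.

The remaining bias comes from the variation of $f/\hat s$ within a cell, which is smaller than the error of the pilot by a power of $b/h$. The same gain is available for every $k$, because an incomplete pattern involves at most $k-1$ variables. Section 5 makes this precise.

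## 4. ASYMPTOTIC THEORY

For $\beta>0$ and $A\ge1$, let $\mathcal F(\beta,A)$ be the class of densities that satisfy the following conditions, the last two for every dyadic grid of side $h\le1$.

(C1) $f\le A$, and $P(|X|>t)\le A\exp(-t^{1/A})$ for $t\ge1$.

(C2) The cubes $B$ on which $\sup_Bf>A\inf_Bf$ have total probability at most $Ah^{2\beta+1/A}$.

(C3) $\sqrt f$ is within $L_2$ distance $Ah^\beta$ of a function that is a polynomial of degree at most $\beta$ on each cube.

Conditions (C2) and (C3) follow from assumptions of the kind used by Shen *et al.* (2013). Suppose that $f$ is locally Hölder of order $\beta$, with constant $L(x)$ at $x$ for increments of length at most 1, and that

$$\ell=1+(L/f)^{1/\beta}+\sum_{0<|\alpha|<\beta}(|D^\alpha f|/f)^{1/|\alpha|}$$

has a finite moment of order $2\beta+\epsilon$ under $f$. For a small fixed $\delta$, the cubes on which $\ell>\delta/h$ throughout have probability $O(h^{2\beta+\epsilon})$, and there we approximate $\sqrt f$ by zero. On any other cube, expand about a point where $\ell\le\min(\delta/h,2\inf_B\ell)$. This shows that $f$ varies by at most a factor of 2, and that $\sqrt f$ differs from a polynomial of degree below $\beta$ by $O\{\sqrt f(\ell h)^\beta\}$. Both conditions follow. In particular, a Normal density belongs to $\mathcal F(\beta,A)$ for every $\beta$ and a suitable $A$.

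The mechanism enters the results through

$$V=V(f,\theta)=\int f(x)/\theta_0(x)\,dx .$$

**Theorem 1.** There exist $\eta>0$, $n_1$ and $\epsilon_n\to0$, depending only on $(k,\beta,A,c)$, with the following property. For $n\ge n_1$, every $f\in\mathcal F(\beta,A)$, every mechanism satisfying (1) and every non-random $K\in L_2$ with $M_K=\sup|K^{\rm ft}|<\infty$,

$$\mathbb E\|K*\hat\mu-f\|^2\le(1+\epsilon_n)\left\{\|K*f-f\|^2+\frac{V\|K\|^2}{n}\right\}+M_K^2\,n^{-2\beta/(2\beta+k)-\eta}.\tag{8}$$

If the complete observations were weighted by the true $1/\theta_0$, the MISE of the kernel estimate would be the expression in braces less $\|K*f\|^2/n$.

For comparison with Titterington and Mill, take $K(x)=a^{-k}\prod_iK_1(x_i/a)$, where $K_1$ is a symmetric density with $I_1=\int u^2K_1$ and $I_2=\int K_1^2$ finite. If $f\in\mathcal F(2,A)$ has square-integrable second derivatives and $a\to0$, the usual expansion of $K*f-f$ turns (8) into

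$$\mathrm{MISE}\le\tfrac14a^4I_1^2\int(\nabla^2f)^2+n^{-1}a^{-k}I_2^kV+o(a^4+n^{-1}a^{-k}).\tag{9}$$

The extra bias terms of their expansion (13) are absent. For constant probabilities $V=1/\theta_0$, and the ratio in their Table 1, which ranges from 1.02 to 1.35, becomes at most 1. In that special case the complete observations alone would do as well, but (9) continues to hold when the probabilities depend on the data.

To describe the best possible performance, let $|g|_\beta^2=(2\pi)^{-k}\int|\omega|^{2\beta}|g^{\rm ft}(\omega)|^2d\omega$ and

$$\kappa_1=(2\pi)^{-k}\int(1-|\omega|^\beta)_+d\omega,\qquad \kappa_2=(2\pi)^{-k}\int|\omega|^\beta(1-|\omega|^\beta)_+d\omega=\frac{k\kappa_1}{2\beta+k}.$$

For a fixed $Q>0$ put $a_*=\{\kappa_2V/(nQ)\}^{1/(2\beta+k)}$ and

$$\rho_n(V)=\frac{\kappa_1V}{na_*^k}=\Big(1+\frac{2\beta}k\Big)Q^{k/(2\beta+k)}\Big(\frac{\kappa_2V}{n}\Big)^{2\beta/(2\beta+k)}.\tag{10}$$

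**Theorem 2.** (a) Let $f_0\in L_2$ be any fixed function with $|f_0|_\beta<\infty$, possibly zero. Uniformly over $f\in\mathcal F(\beta,A)$ with $|f-f_0|_\beta^2\le Q$, and over mechanisms satisfying (1),

$$\mathbb E\|\hat f-f\|^2\le\{1+o(1)\}\,\rho_n\{V(f,\theta)\}.$$

(b) Suppose in addition that $f_0$ is a positive, infinitely differentiable member of some $\mathcal F(\beta,A_0)$, and fix a mechanism satisfying (1). For each $\epsilon>0$ there is an $A$ such that, for large $n$, every estimate $\check f$, even one that uses $f_0$ and $\theta$, satisfies

$$\sup_f\mathbb E\|\check f-f\|^2\ge(1-\epsilon)\,\rho_n\{V(f_0,\theta)\}.$$

The supremum is over $f\in\mathcal F(\beta,A)$ with $|f-f_0|^2_\beta\le Q$ and $|f-f_0|\le f_0/\log n$.

On the set in (b), $V(f,\theta)/V(f_0,\theta)\to1$ uniformly, so the two bounds match. In this local minimax sense the sample is worth exactly $n/V$ observations with no missingness. By Jensen's inequality $n/V$ is at most the expected number of complete observations, with equality only when $\theta_0(X)$ is constant. In the example of Section 3 the two numbers are $12n/17$ and $3n/4$.

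## 5. CALCULATION OF BIAS AND VARIANCE

In this Section $C$ denotes constants depending only on $(k,\beta,A,c)$, and $n$ is large in terms of these. We write $x\preceq y$ for $x\le CR^Cy$. Thus $r\preceq1$ and $1/m\preceq1/n$, while $R^C=o(\Lambda^\epsilon)$ and $\Lambda=o(n^\epsilon)$ for every $\epsilon>0$. Put

$$\gamma=\min(\beta,1),\qquad\beta'=\beta+\min\{\gamma/(k-1),\,1/(2A)\}.$$

By (2), $h^{2\beta}(b/h)^{2\gamma}\le h^{2\beta'}$.

For non-negative functions or finite measures let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. By the Cauchy–Schwarz inequality, $H$ does not increase under marginalization or grouping into cells.

If $y$ is a polynomial of degree at most $r$ in each variable on a cube $B$, then Markov's polynomial inequality and the Legendre expansion give, respectively,

$$\sup_B|y-\bar y|\le2kr^2(b/h)\sup_B|y|,\qquad |B|\sup_By^2\le(r+1)^{2k}\int_By^2.\tag{11}$$

Marginals of members of $\mathcal S$ are piecewise polynomials with the same degree and ratio bounds. Hence, on $\Omega_S$,

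$$|w_S-1|\le\tau=2kr^3b/h\le2kr^3/\Lambda\to0.\tag{12}$$

We may therefore assume that $\frac12\le w_S\le2$ there.

### 5.1. Three lemmas

The first lemma serves for both (3) and (4). It is a weighted form of the convexity argument of van de Geer (1993); compare also Baraud and Birgé (2018).

**Lemma 1.** Let $(Z_i,W_i)$, $i\le m$, be independent and identically distributed, with $0\le W_i\le2$, and put $\lambda(\cdot)=\mathbb E\{W1(Z\in\cdot)\}$. Let $\nu$ be a finite measure. Let $\mathcal Q$ be a compact convex set of functions with values in $[n^{-3},n^2]$, lying in a linear space of dimension $d$. Suppose that $\hat q$ maximizes $m^{-1}\sum W_i\log q(Z_i)-\int q\,d\nu$ over $\mathcal Q$. Then, for any fixed $q^*\in\mathcal Q$, with probability at least $1-n^{-3}$,

$$H^2(\hat q\nu,q^*\nu)\le C\{H^2(\lambda,q^*\nu)+d\log n/m\}.$$

*Proof.* Let $\lambda_m$ be the weighted empirical measure, and put $\lambda^*=q^*\nu$, $H=H(\lambda,\lambda^*)$ and $\varepsilon=d\log n/m$. Define

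$$\psi_q=\frac{q-q^*}{q+q^*},\qquad \psi=\psi_{\hat q},\qquad G=\int(\hat q+q^*)\psi^2d\nu .$$

The criterion is concave along the segment from $q^*$ to $\hat q$, so its derivative at the midpoint is non-negative. That is,

$$2\lambda_m\psi\ge\int(\hat q-q^*)d\nu=2\lambda^*\psi+G.$$

Since $|\psi|\le1$, we have $\lambda^*\psi^2\le G$ and $\lambda\psi^2\le2G+2H^2$. The Cauchy–Schwarz inequality then gives $|(\lambda-\lambda^*)\psi|\le H(6G+4H^2)^{1/2}$.

In supremum norm, $\mathcal Q$ has an $n^{-4}$-net of at most $(3n^6)^d$ points, and moving $q$ to the net changes $\psi_q$ by at most $2/n$. Bernstein's inequality on the net shows that, with the stated probability,

$$(\lambda_m-\lambda)\psi_q\le C\{(\varepsilon\,\lambda\psi_q^2)^{1/2}+\varepsilon\}\quad\text{for all }q\in\mathcal Q.$$

Together these inequalities give $G\le C(H^2+\varepsilon)$. Finally, $H^2(\hat q\nu,q^*\nu)\le G$. ∎

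The second lemma provides an approximation to $f$ whose error is nearly constant on cells.

**Lemma 2.** For each $j\in\mathcal J$ there are $s^*\in\mathcal S$ and a function $f^\circ$, zero outside $\Omega$, with $s^*/C\le f^\circ\le A$, such that, writing $e=f^\circ-s^*$,

$$H^2(f,f^\circ)\preceq h^{2\beta'}+n^{-1},\qquad\int_\Omega\frac{e^2}{s^*}\preceq h^{2\beta},\qquad\int_\Omega\frac{(e-\bar e)^2}{s^*}\preceq h^{2\beta'}.\tag{13}$$

*Proof.* Call a cube $B\subset\Omega$ regular if $\inf_Bf\ge n^{-2}$ and $\sup_Bf\le A\inf_Bf$. Put $f^\circ=f$ on regular cubes, and $f^\circ=s^*=n^{-2}$ on the other cubes of $\Omega$. By (C2) the latter have probability at most $Ah^{2\beta+1/A}+An^{-2}|\Omega|$, and by (C1) $P(X\notin\Omega)\le n^{-2}$. This proves the first bound.

Let $u=\sqrt f$, and let $u_\sigma$ be its $L_2$ projection on piecewise polynomials of degree at most $\beta$ on the grid of side $\sigma$. On a regular cube put $u_-=\inf_Bu$. Equivalence of norms for polynomials of fixed degree gives $|u_h|\le Cu_-$ and $|\nabla u_h|\le Cu_-/h$ on $B$.

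Let $t\ge0$ be the least constant for which $v=u_h+t\ge u_-/2$ on $B$, so that $t\le Cu_-$. If $t>0$, the gradient bound shows that $u_h\le3u_-/4$ on a fixed fraction of $B$. In either case, therefore, $t^2|B|\le C\int_B(u-u_h)^2$. Hence $\zeta=u-v$ satisfies

$$\int_B\zeta^2\le C\int_B(u-u_h)^2.$$

Take $s^*=v^2$ on $B$. Since $u_-/2\le v\le Cu_-$, we have $s^*\in\mathcal S$ and $s^*\le Cf^\circ$. Also $e=\zeta(\zeta+2v)$, so $e^2/s^*\le C\zeta^2$, and (C3) gives the second bound.

For $x$ and $x'$ in one cell of $B$,

$$|e(x)-e(x')|\le Cu_-\{|\zeta(x)-\zeta(x')|+(b/h)|\zeta(x)|\}.$$

Square this and average over pairs of points in each cell. With $g=u-u_h$, so that $\zeta-\bar\zeta=g-\bar g$, the third integral in (13) is at most $C\{\|g-\bar g\|^2+(b/h)^2h^{2\beta}\}$. Now write $g=(u-u_b)+\sum_\sigma(u_\sigma-u_{2\sigma})$, the sum being over the $j$ dyadic values $b\le\sigma<h$. The term indexed by $\sigma$ is a polynomial on each cube of side $\sigma$ and has norm at most $C\sigma^\beta$. It follows that

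$$\|g-\bar g\|\le Cb^\beta+C\sum_\sigma(b/\sigma)\sigma^\beta\le Cj\,h^\beta(b/h)^\gamma.$$

Since $j\preceq1$, the third bound follows. ∎

Put $z=\overline{f^\circ}$. Each marginal $z_S$ is constant on cells, $z\le A$ and $\int z\le2$. The next lemma is the main step. It shows that the weighted marginals $f_Sw_S$ are all close to the marginals of this one function, and that the error of the pilot enters with the small factor $b/h$.

**Lemma 3.** For every value of $\hat s\in\mathcal S$ and every pattern $S$,

$$H^2(f_Sw_S,z_S)\preceq h^{2\beta'}+n^{-1}+(b/h)^2H^2(\hat s,s^*).$$

*Proof.* We have $H^2(f_Sw_S,f^\circ_Sw_S)\le2H^2(f,f^\circ)$ and $z_S\ge s^*_S/(Cr)$. It is therefore enough to bound $\int(f^\circ_Sw_S-z_S)^2/s^*_S$ over $\Omega_S$.

Cell averaging commutes with marginalization, and $g_S^2/s_S^*\le(g^2/s^*)_S$ for any $g$ on $\Omega$. So the last two bounds in (13) hold for marginals. Also $H(\hat s_S,s^*_S)\le H(\hat s,s^*)$. The argument is thus the same for all patterns, and we omit the suffix $S$. Write

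$$f^\circ w-z=(e-\bar e)+e(w-1)+(s^*w-\overline{s^*}).$$

By (12) and (13), the first two terms contribute $\preceq h^{2\beta'}$. Because $\hat sw=\overline{\hat s}$, the third term equals $y(w-1)+(y-\bar y)$ both for $y=s^*$ and for $y=s^*-\hat s$. By (11) and (12) its modulus on a cube $B$ is at most $2\tau\sup_B|y|$. We claim that for one of these two choices

$$|B|\sup_By^2\big/\inf_Bs^*\preceq\int_B(\sqrt{\hat s}-\sqrt{s^*})^2.\tag{14}$$

If $\hat s\ge4s^*$ throughout $B$, take $y=s^*$. The left side is at most $r^2\int_Bs^*$, and $s^*\le(\sqrt{\hat s}-\sqrt{s^*})^2$.

Otherwise the ratio bounds give $\sup_B\hat s\le4r^2\inf_Bs^*$. Take $y=s^*-\hat s$, and use the second part of (11) together with $y^2\le2(\hat s+s^*)(\sqrt{\hat s}-\sqrt{s^*})^2$.

This proves (14). Summing over cubes, and noting that $\tau\preceq b/h$, completes the proof. ∎

### 5.2. A fixed pair of grids

Fix $j$ and put $\delta_j=h^{2\beta'}+(nh^k)^{-1}$. We show that (15)–(18) below hold together with probability at least $1-2n^{-3}$.

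For step (P), apply Lemma 1 with $Z=(S,X_S)$, $W=1(X_S\in\Omega_S)$ and $q(S,x_S)=s_S(x_S)$. Let $\nu$ have density $\theta_S$ on $\{S\}\times\Omega_S$, and let $q^*$ correspond to $s^*$. By (1), $\int q\,d\nu=\int s$, so the criterion is (3). Here $d\preceq h^{-k}$, and

$$H^2(\lambda,q^*\nu)\le\sum_S\int\theta_S(\sqrt f-\sqrt{s^*})^2=H^2(f,s^*)\preceq h^{2\beta}+n^{-1}.$$

The complete pattern alone gives $H^2(\hat q\nu,q^*\nu)\ge cH^2(\hat s,s^*)$. (Positivity has a similar role in the likelihood methods cited in Section 1.) Hence $H^2(\hat s,s^*)\preceq h^{2\beta}+(nh^k)^{-1}$, and Lemma 3 yields

$$H^2(f_Sw_S,z_S)\preceq\delta_j\quad\text{for all }S.\tag{15}$$

For step (M), condition on the first subsample. Let $Z$ record the pattern and the cell $\Delta$ containing $X_S$. Take $W=w_S(X_S)$, $\mathcal Q=\mathcal P$ and $\nu(S,\Delta)=\int_\Delta z_S$. Then $\int p\,d\nu=\int z$ for every $p\in\mathcal P$, so the criterion is equivalent to (4). Since $p_0$ is determined by the other components, $d\le2^k(2R/b)^{k-1}\preceq h^{-k}$. Moreover,

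$$\lambda(S,\Delta)=\int_\Delta\theta_Sf_Sw_S,\qquad \bar\theta_S(\Delta)\,\nu(S,\Delta)=\int_\Delta\theta_Sz_S.$$

The second identity holds for any measurable $\theta_S$, because $z_S$ is constant on $\Delta$. By (15), $H^2(\lambda,\bar\theta\nu)\preceq\delta_j$.

Take $q^*_S=(1-2^kn^{-3})\bar\theta_S+n^{-3}$. This family belongs to $\mathcal P$, and $H^2(q^*\nu,\bar\theta\nu)\le Cn^{-3}$. Lemma 1 now gives $\int z(\sqrt{\hat p_0}-\sqrt{\bar\theta_0})^2\preceq\delta_j$. Both probabilities are at most 1, and $\bar\theta_0\ge c\ge1/r$, so

$$\int z(\hat\theta-\bar\theta_0)^2\preceq\delta_j.\tag{16}$$

Let $\mu_j=\mathbb EU_j$ and $V_j=\mathbb E(\int U_j)^2$, both conditional on the first two subsamples. From (5), $\mu_j=\overline{\theta_0fw}/(\hat\theta w)$ on $\Omega$. With $y=fw-z$, this gives

$$w(\mu_j-f)=(\bar\theta_0/\hat\theta-1)z+\overline{\theta_0y}/\hat\theta-y\quad\text{on }\Omega.$$

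Since $fw$ and $z$ are bounded, (15) implies $\|y\|^2\preceq\delta_j$. Using (16), $1/\hat\theta\le r$ and $\int_{\Omega^c}f^2\le An^{-2}$, we obtain

$$\|\mu_j-f\|^2\preceq\delta_j.\tag{17}$$

Next, $V_j=\int_\Omega\theta_0fw^2/\hat\theta^2\le(1+\tau)\int_\Omega\theta_0fw/\hat\theta^2$. By (15), $\int|y|\preceq\delta_j^{1/2}$. So, with errors $\preceq\delta_j^{1/2}$, the last integral may be replaced first by $\int\theta_0z/\hat\theta^2=\int\bar\theta_0z/\hat\theta^2$ and then, using (16), by $\int z/\bar\theta_0$. Jensen's inequality on each cell gives

$$\int z/\bar\theta_0\le\int z/\theta_0\le(1+\tau)V+c^{-1}\int|y|.$$

Therefore

$$V_j\le(1+\tau)^2V+CR^C\delta_j^{1/2}.\tag{18}$$

We also need bounds that hold whatever the first two subsamples are. Since $0\le U_j\le4r1_\Delta/|\Delta|$ and $f\le A$, for every $\phi\in L_2$,

$$\|U_j\|^2\le16r^2b_j^{-k},\qquad\mathbb E\langle U_j,\phi\rangle^2\le16r^2A\|\phi\|^2,\qquad\|\mu_j\|^2+V_j\le Cr^2.\tag{19}$$

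### 5.3. Proof of Theorem 1

Condition on the first two subsamples. For $j<i$ let $t=\|\mu_j-\mu_i\|^2$, and let $\Sigma$ be the covariance operator of $U_j-U_i$. By (19), $\Sigma$ has norm $\preceq1$ and trace $\preceq b_i^{-k}$. Each inner product used in $T_{ji}$ has mean $t$ and variance

$$2m^{-1}\langle\Sigma(\mu_j-\mu_i),\mu_j-\mu_i\rangle+m^{-2}\operatorname{tr}\Sigma^2\preceq t/n+b_i^{-k}/n^2.$$

It lies within ten standard deviations of $t$ with probability at least 0.99. The median fails to do so with probability at most $4^r100^{-r}\le n^{-3}$. Since $k\ge2$, we have $b_i^{-k/2}\le b_i^{-(k-1)}=h_i^{-k}$. There is thus an event of probability at least $1-n^{-2}$ on which (17) and (18) hold for all $j$ and, for all $j<i$,

$$\big|T_{ji}-\|\mu_j-\mu_i\|^2\big|\le\tfrac12\|\mu_j-\mu_i\|^2+CR^C/(nh_i^k).\tag{20}$$

Let $j_*$ be the least integer with $h_{j_*}\le n^{-1/(2\beta'+k)}$. It belongs to $\mathcal J$ for large $n$, and $(nh_{j_*}^k)^{-1}\le Cn^{-2\beta'/(2\beta'+k)}$. On the above event, (17) and (20) give $T_{j_*i}\preceq(nh_i^k)^{-1}$ for all $i>j_*$. Hence $\hat\jmath\le j_*$. If $\hat\jmath<j_*$, then (6) and (20) give $\|\mu_{\hat\jmath}-\mu_{j_*}\|^2\le4\Lambda/(nh_{j_*}^k)$. In either case

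$$\|\mu_{\hat\jmath}-f\|^2\le C\Lambda n^{-2\beta'/(2\beta'+k)}.$$

Also $\delta_{\hat\jmath}\le\Lambda^{-2\beta}+Cn^{-2\beta'/(2\beta'+k)}$, so (18) gives $V_{\hat\jmath}\le V+o(1)$. Off the event we use (19). Thus, uniformly in $f$ and $\theta$,

$$\mathbb E\|\mu_{\hat\jmath}-f\|^2\le C\Lambda n^{-2\beta'/(2\beta'+k)},\qquad\mathbb EV_{\hat\jmath}\le V+o(1).\tag{21}$$

Given the subsamples, $K*\hat\mu$ is a mean of $N$ independent terms, and $\|K*U_j\|\le\|K\|\int U_j$ by Young's inequality. Its conditional MISE is therefore at most

$$\|K*\mu_{\hat\jmath}-f\|^2+\frac{V_{\hat\jmath}\|K\|^2}N\le(1+r^{-1})\|K*f-f\|^2+(1+r)M_K^2\|\mu_{\hat\jmath}-f\|^2+\frac{V_{\hat\jmath}\|K\|^2}N .$$

Take expectations and use (21), $V\ge1$ and $N/n\to1$. This gives (8) for any positive $\eta<2\beta'/(2\beta'+k)-2\beta/(2\beta+k)$. ∎

### 5.4. Proof of Theorem 2(a)

Choose $K\in\mathcal K$ with $\beta\le\alpha\le\beta+1/r$ and $|\log(a/a_*)|\le1/r$. Then $M_K=1$,

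$$\|K\|^2=a^{-k}\{\kappa_1-\kappa_2+o(1)\},\qquad|1-K^{\rm ft}(\omega)|\le|a\omega|^\beta1\{|\omega|>1/(ar)\}.$$

Since $1\le V\le1/c$, we have $ar\to0$ uniformly. Hence $\|K*f_0-f_0\|=o(a^\beta)$ and $\|K*f-f\|^2\le a^{2\beta}\{Q+o(1)\}$. Now $Qa_*^{2\beta}=\kappa_2V/(na_*^k)$, so (8) and (10) give

$$\mathbb E\|K*\hat\mu-f\|^2\le\{1+o(1)\}\rho_n(V).$$

It remains to allow for the choice of kernel. Write $f_K=K*\hat\mu$ and $\mu=\mu_{\hat\jmath}$, and put

$$Y=\max_{K'\in\mathcal K}|\langle f_{K'}-f_K,\hat\mu'-\mu\rangle|\big/\|f_{K'}-f_K\|,$$

with $0/0=0$. The last subsample is independent of the other data, so (19) gives $\mathbb EY^2\le16r^2A|\mathcal K|/m\preceq1/n$. By the definition of $\hat f$,

$$\|\hat f-\mu\|^2\le\|f_K-\mu\|^2+2Y(\|\hat f-\mu\|+\|f_K-\mu\|).$$

It follows that $\|\hat f-f\|\le\|f_K-f\|+2\|\mu-f\|+2Y$. The last two terms have mean square $o\{\rho_n(V)\}$, by (21) and the bound on $\mathbb EY^2$. Minkowski's inequality completes the proof. ∎

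## 6. THE LOWER BOUND

We prove Theorem 2(b) by the Bayesian method of Pinsker (1980) and Golubev (1991). The perturbations are chosen so that all their proper marginals vanish, which leaves the distribution of the incomplete observations unchanged.

We use van Trees' inequality (Gill and Levit, 1995). For a scalar parameter in a regular model, with a smooth compactly supported prior, it states that the Bayes mean squared error is at least the reciprocal of the sum of the expected Fisher information and the information of the prior.

Let $V=V(f_0,\theta)$ and let $\epsilon$ be small. In this Section $C$ depends only on $k$ and $\beta$, whereas $O(\cdot)$ may depend on everything except $n$.

*The perturbations.* Take a smooth function $\chi$, supported in $(-\epsilon,1+\epsilon)$, with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. For integers $l\ge1$ define

$$e_l(x)=(\pi l)^{-1}\frac d{dx}\{\sqrt2\,\chi(x)\sin\pi lx\}.$$

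Then $\int e_l=0$, and $e_l=\sqrt2\cos\pi lx$ on $[0,1]$. For each $i\ge0$, Leibniz's rule and the Riemann–Lebesgue lemma give $(\pi l)^{-2i}\|e_l^{(i)}\|^2\to\int\chi^2\le1+2\epsilon$ as $l\to\infty$.

For a vector $l$ put $\phi_l(x)=\prod_ie_{l_i}(x_i)$. There is an $l_0$ such that, when $\min_il_i\ge l_0$,

$$1\le\|\phi_l\|^2\le1+C\epsilon,\qquad|\phi_l|^2_\beta\le(1+C\epsilon)|\pi l|^{2\beta}.\tag{22}$$

The second bound follows for the integer order $\lceil\beta\rceil$ from the multinomial theorem, and then for $\beta$ from Hölder's inequality.

We use only those $l$ with $\min_il_i\ge l_0$ and $|\pi l|<T$, and put $t_l=(T/|\pi l|)^\beta-1$. Fix $T$ so large that the Riemann sums

$$T^{-k}\sum_l\frac{t_l}{1+t_l}\qquad\text{and}\qquad T^{-k}\sum_lt_l|\pi l/T|^{2\beta}\tag{23}$$

are within factors $1\pm\epsilon$ of their limits $\kappa_1$ and $\kappa_2$. Fix also a cube $D$ with $\int_Df_0/\theta_0\ge(1-\epsilon)V$.

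Let $a^{2\beta+k}=(1+C_1\epsilon)a_*^{2\beta+k}$, with $C_1$ chosen below. Take the cubes $B\subset D$ of a grid of side $(1+2\epsilon)Ta$. Put $\phi_{Bl}(x)=(Ta)^{-k/2}\phi_l\{(x-x_B)/(Ta)\}$, where $x_B$ is the lower corner of the concentric inner cube of side $Ta$. These functions are supported in $B$ and are orthonormal on the inner cube.

Let $J_B=\max_l\int\theta_0\phi_{Bl}^2/f_0$. These numbers are bounded away from zero and infinity. By Lebesgue's differentiation theorem, for almost every $x\in D$ the value of $J_B$ for the cube containing $x$ tends to $\max_l\|\phi_l\|^2\theta_0(x)/f_0(x)$. Dominated convergence then gives, for large $n$,

$$(1-C\epsilon)V\le(Ta)^k\sum_BJ_B^{-1}\le(1+C\epsilon)V.\tag{24}$$

Take $f=f_0+g$, where $g=\sum\xi_{Bl}\phi_{Bl}$ and $\xi_{Bl}=\{t_l/(nJ_B)\}^{1/2}\zeta_{Bl}$. The $\zeta_{Bl}$ are independent, with a common smooth, symmetric, compactly supported density that has variance 1 and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled Normal density will serve. For all values of the coefficients, and each fixed $\alpha$,

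$$\sup|D^\alpha g|=O(n^{-1/2}a^{-k/2-|\alpha|})=O(a^{\beta-|\alpha|}).\tag{25}$$

So, for large $n$, $f$ is a density with $|f-f_0|\le f_0/\log n$.

*The Bayes risk.* For every incomplete pattern $g_S=0$. The Fisher information for $\xi_{Bl}$ in the whole sample is therefore $n\int\theta_0\phi_{Bl}^2/f\le\{1+o(1)\}nJ_B$. Apply Bessel's inequality on the inner cubes, and then van Trees' inequality to each coefficient given the others. By (23) and (24), the Bayes risk of any estimate is at least

$$(1-C\epsilon)\sum_{B,l}\frac{t_l}{(1+t_l)nJ_B}\ge(1-C\epsilon)\frac{\kappa_1V}{na^k}.\tag{26}$$

*Membership of the class.* Conditions (C1) and (C2) pass from $f_0$ to $f$, with a larger $A$, because $\frac12\le f/f_0\le\frac32$. For (C3), note that $\sqrt f-\sqrt{f_0}$ is supported in $D$. By (25) and the chain rule, its derivatives of order $i$ are $O(a^{\beta-i})$. On a grid of side $h\ge a$ approximate it by zero, and on a grid of side $h<a$ by Taylor polynomials of degree $\lfloor\beta\rfloor$. In both cases the $L_2$ error is $O(h^\beta)$. Hence $f\in\mathcal F(\beta,A)$ for an $A$ that does not depend on $n$ or on the coefficients.

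By (22)–(24),

$$\mathbb E|g|^2_\beta\le(1+C\epsilon)\frac{\kappa_2V}{na^{2\beta+k}}\le(1-\epsilon)Q,$$

provided that $C_1$ is large enough in terms of $k$ and $\beta$. Now $|g|_\beta^2$ is a quadratic form in $O(a^{-k})$ independent centred variables, each bounded by $O(n^{-1/2})$. Its matrix has norm $O(a^{-2\beta})$. For integer orders this follows from the disjointness of the cubes, and for other orders from Hölder's inequality. The variance of the form is thus $O(n^{-2}a^{-k-4\beta})=O(a^k)$, and so $P(|g|^2_\beta>Q)\to0$.

All the densities $f$ lie in an $L_2$ ball of radius $O(a^\beta)$ about $f_0$, and projecting $\check f$ on this ball cannot increase its error. After projection, the coefficients with $|g|_\beta^2>Q$ contribute only $o(a^{2\beta})=o\{\rho_n(V)\}$ to the Bayes risk. By (26) and (10), the supremum in Theorem 2(b) is at least $(1-C\epsilon)\rho_n(V)$ for large $n$. Since $\epsilon$ was arbitrary, the proof is complete. ∎

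The results are asymptotic. The sequences $r$, $R$ and $\Lambda$ were chosen to shorten the proofs, and we make no claim about performance at moderate sample sizes. Nor do the results cover mechanisms for which $\theta_0$ approaches zero, even when $V$ is finite.

## REFERENCES

Baraket, S., Daayeb, H., Khardani, S., Lyu, G. and Ouimet, F. (2026) Dirichlet kernel density estimation on the simplex with missing data. arXiv:2603.07447.

Baraud, Y. and Birgé, L. (2018) Rho-estimators revisited: general theory and applications. *Ann. Statist.*, **46**, 3767–3804.

Chérief-Abdellatif, B.-E. and Näf, J. (2026) Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Dubnicka, S. R. (2009) Kernel density estimation with missing data and auxiliary variables. *Aust. N. Z. J. Statist.*, **51**, 247–270.

Efromovich, S. (2004) Density estimation for biased data. *Ann. Statist.*, **32**, 1137–1161.

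——— (2008) Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.*, **36**, 1127–1155.

Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Golubev, G. K. (1991) LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Prob. Applics.*, **36**, 152–157.

Hjort, N. L. and Glad, I. K. (1995) Nonparametric density estimation with a parametric start. *Ann. Statist.*, **23**, 882–904.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995) A simple bias reduction method for density estimation. *Biometrika*, **82**, 327–338.

Lepskii, O. V. (1991) Asymptotically minimax adaptive estimation, I. *Theory Prob. Applics.*, **36**, 682–697.

Pinsker, M. S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

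Rubin, D. B. (1976) Inference and missing data. *Biometrika*, **63**, 581–592.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013) Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, **100**, 623–640.

Sun, B. and Tchetgen Tchetgen, E. J. (2018) On inverse probability weighting for nonmonotone missing at random data. *J. Amer. Statist. Ass.*, **113**, 369–379.

Titterington, D. M. and Mill, G. M. (1983) Kernel-based density estimates from incomplete data. *J. R. Statist. Soc.* B, **45**, 258–266.

van de Geer, S. (1993) Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, **21**, 14–44.

Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026) Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
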